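\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak}
\newcommand{\pf}{\noindent{\sc Proof}. }
\newcommand{\av}{\operatorname{mean}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Fix}{\mathit{Fix}}

\begin{document}
\title{Admissible Default Values for Programs in Real-valued Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameterized semantics of Loyer, Spyratos and Stamate gives a default value to the atoms that a program leaves undetermined. The default must be one of Belnap's four values, even when truth values are real degrees. We ask which other defaults make sense for finite ground programs with continuous monotone connectives on $[0,1]$. A default is {\em admissible} if solving the rules one at a time, each by iteration from the default, always gives a result independent of the order. We show that this holds exactly when every negation-free program has a unique {\em founded} model, which in general is neither its least nor its greatest model.

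If the arithmetic mean is a connective, one admissible default in $(0,1)$ forces all connectives to be nonexpansive after a change of scale. Suppose also that on each open face of the cube the connectives other than min and max are analytic, with each partial derivative positive or identically zero. We then give an exact criterion for admissibility, and obtain a dichotomy on the bilattice $[0,1]^2$: either only Belnap's four values are admissible, or all values are. All are admissible for the logic of means, products and values of matrix games. Only the four remain once the probabilistic sum is added.
\end{abstract}

\section{Introduction}

Rules that support one another in a circle do not determine the values of their atoms, and a semantics has to fill the gap with an assumption. Loyer, Spyratos and Stamate \cite{lss} made this assumption a parameter $\alpha$. Assuming false gives the well-founded semantics, assuming unknown gives the Kripke-Kleene semantics, and assuming true or inconsistent gives two more. Their programs may take values in a large bilattice, but $\alpha$ is always one of these four values.

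When truth comes in degrees, the natural assumption is often a prior degree such as $1/2$. Consider the following program:
$$
{\cal P}\left\{
\begin{array}{lll}
\mbox{trust(Ann)} & \leftarrow & \mbox{trust(Bob)}\\
\mbox{trust(Bob)} & \leftarrow & \mbox{trust(Ann)}\\
\mbox{trust(Eve)} & \leftarrow & \av(\mbox{trust(Ann)},\,0.8)\\
\mbox{accept} & \leftarrow & \mbox{trust(Bob)}\cdot\mbox{trust(Eve)}
\end{array}\right.
$$
Ann and Bob only vouch for each other, so both should receive the default. Table~1 shows three outcomes. The first and last are the least and greatest fixpoints. The one in the middle is not extremal.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Default & trust(Ann) & trust(Bob) & trust(Eve) & accept\\ \hline
$0$ (pessimistic) & 0 & 0 & 0.4 & 0\\ \hline
$1/2$ & 0.5 & 0.5 & 0.65 & 0.325\\ \hline
$1$ (optimistic) & 1 & 1 & 0.9 & 0.9\\ \hline
\end{tabular}

\medskip
Table 1 - {\it The program $\cal P$ under three defaults}
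\end{center}

The semantics of \cite{lss} iterates all rules from the constant valuation $\alpha$. This fails for intermediate defaults. Started from $1/2$, the program
$$A\leftarrow 1,\quad B\leftarrow 0,\quad C\leftarrow B,\quad D\leftarrow E\vee\av(A,C),\quad E\leftarrow D$$
makes $D$ oscillate forever between $1/2$ and $3/4$. Iteration of a {\em single} monotone rule, however, always converges. We can therefore solve one rule, substitute its solution in the others, and continue. The order may matter. In
$$A\leftarrow\sqrt B,\qquad B\leftarrow A\cdot A,$$
eliminating $B$ gives $A=\alpha$, while eliminating $A$ gives $A=\sqrt\alpha$. We call $\alpha$ {\em admissible} for a set of connectives if the order never matters. Only then can a semantics agree with iteration on single rules and also allow a solved rule to be substituted.

This paper studies admissibility for finite ground programs with continuous monotone connectives. It obtains the following results.
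\begin{itemize}
\item A default $\alpha$ is admissible if and only if every negation-free program has exactly one {\em $\alpha$-founded} model (Theorem~\ref{t:elim}). The parameterized semantics of programs with negation extends to every admissible default (Theorem~\ref{t:neg}).
\item If the mean is a connective and some $\alpha\in(0,1)$ is admissible, then there is a rescaling of $[0,1]$ under which all connectives are nonexpansive (Theorem~\ref{t:nec}). Two suitable rescalings, together with a condition at the endpoints, are sufficient (Theorem~\ref{t:suf}).
\item If the mean is a connective and the connectives other than min and max are analytic and strictly monotone in the sense of Definition~\ref{d:reg}, there are exactly three obstructions to an intermediate default. None of them depends on $\alpha$ (Theorem~\ref{t:main}). For such logics, either the four defaults of \cite{lss} are the only admissible ones, or every default is admissible.
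\end{itemize}

Arithmetic connectives have long been used in logic programming \cite{emden,ls}. Their semantics is built from extremal fixpoints, and this remains so in recent work \cite{khs,kshs}. Arbitrary assumed values for individual atoms are treated in \cite{hyp,awa}. To our knowledge, these works do not ask when an assumption is compatible with substitution. Independence of the order of elimination is Beki\'c's principle \cite{bekic}, one of the laws of iteration theories \cite{be}. Carayol and \'Esik \cite{ce} examine these laws for the well-founded fixpoint.

The closest precedent comes from game theory. Everett \cite{everett} showed that a recursive game with a fixed payoff for infinite play has a value, and that this value is a particular fixpoint, not necessarily extremal. We recover it as the founded model in Section~4.4. Our positive results also allow products. These occur in branching games, where the least and greatest fixpoints have been studied \cite{ey,esy}.

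Section 2 fixes the notation. Section 3 introduces founded models and relates them to elimination and negation. Section 4 contains the criteria for admissibility and applies them to the usual connectives. Section 5 concludes, and the Appendix proves the dichotomy.

\section{Preliminaries}

\subsection{Real-valued logics}

A {\em connective} is a continuous monotone function $[0,1]^k\to[0,1]$, and a {\em logic} is a set $\Omega$ of connectives. Formulas are built from atoms and constants of $[0,1]$ using $\Omega$ and the operations $\wedge=\min$ and $\vee=\max$, which are always available. The {\em mean} is the connective $(x+y)/2$.

A {\em program} is a finite set of rules $A_i\leftarrow F_i$, one for each of its atoms $A_1,\dots,A_n$. An atom about which nothing is said has the rule $A\leftarrow A$. Programs contain no negation unless we call them bilattice programs. We identify $A_i$ with $i$, and the bodies with a monotone operator $F$ on $[0,1]^n$. Operations on vectors are coordinatewise, and a number also denotes a constant vector. A vector is {\em interior} if all its coordinates lie in $(0,1)$.

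A vector $x$ is a {\em prefixpoint} if $F(x)\le x$, a {\em postfixpoint} if $x\le F(x)$, and a {\em model} if it is a fixpoint. For any monotone $F$, prefixpoints are closed under meets and postfixpoints under joins. We write
$$L(z)=\mbox{least prefixpoint above }z,\qquad G(z)=\mbox{greatest postfixpoint below }z.$$
By the Knaster-Tarski theorem, $L(z)=F(L(z))\vee z$. The word ``dual'' refers to the symmetry $x\mapsto1-x$, which turns a connective $f$ into $f^*(x)=1-f(1-x)$. The dual of the product is the {\em probabilistic sum} $x+y-xy$.

\subsection{Bilattice programs}

Let ${\cal B}=[0,1]^2$ be the bilattice of pairs (belief, doubt). The knowledge ordering $\le_k$ increases both coordinates. The truth ordering $\le_t$ increases belief and decreases doubt. Meet and join are $\otimes,\oplus$ for $\le_k$ and $\wedge,\vee$ for $\le_t$, and negation exchanges the coordinates. Belnap's values are the corners
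$${\cal F}=(0,1),\qquad{\cal T}=(1,0),\qquad{\cal U}=(0,0),\qquad{\cal I}=(1,1).$$

A connective $f\in\Omega$ acts on $\cal B$ as $f$ on beliefs and as $f^*$ on doubts. In a {\em bilattice program}, bodies are built from literals and constants of $\cal B$ by these connectives and $\wedge,\vee,\otimes,\oplus$. For $\Omega=\emptyset$ these are the finite ground programs of Fitting \cite{fitting}.

Given a valuation $v$, replace each negative literal by its value under $v$. The result splits into two independent programs over $\Omega$, one for the beliefs and one for the complements of the doubts. For a corner $\alpha$, the operator ${\Psi'}^\alpha_{\cal P}(v)$ of \cite{lss} solves them by iteration from $\alpha$.

\subsection{Weights}

A {\em weight} is a continuous function $w:(0,1)\to(0,\infty)$. It defines a change of scale
$$\theta(x)=\int_{1/2}^x\frac{ds}{w(s)},\qquad\theta:[0,1]\to[-\infty,\infty].$$
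For vectors $x,y$, let $d(x,y)$ be the least real $d\ge0$ with $\theta(x)\le\theta(y)+d$, or $\infty$ if there is none. A connective $f$ is {\em nonexpansive for $w$} if $d(f(x),f(y))\le d(x,y)$ for all $x,y$. A logic is nonexpansive if its connectives are. All its formulas are then nonexpansive too.

For real $t$, let $\varphi_t(x)$ be the point of scale $\theta(x)+t$, truncated to $0$ or $1$ if that number is outside the range of $\theta$. For $t\ge0$,
$$d(x,y)\le t\iff x\le\varphi_t(y)\iff\varphi_{-t}(x)\le y .$$
A nonexpansive operator therefore satisfies
\begin{equation}\label{e:flow}
F(\varphi_tx)\le\varphi_tF(x)\quad\mbox{and}\quad\varphi_{-t}F(x)\le F(\varphi_{-t}x)\qquad(t\ge0).
\end{equation}
In particular, $\varphi_t$ preserves prefixpoints and $\varphi_{-t}$ preserves postfixpoints.

\begin{lemma}\label{l:local}
Let the connective $f$ be locally Lipschitz on the open cube. Suppose that
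$$\liminf_{t\downarrow0}\frac{f(x+t\,w(x))-f(x)}{t}\le w(f(x))$$
whenever $x$ and $f(x)$ are interior. Then $f$ is nonexpansive for $w$.
\end{lemma}

\pf Let $x,y$ be interior and $d=d(x,y)$. The path $y(t)=\varphi_t(y)\wedge(x\vee y)$, $0\le t\le d$, runs from $y$ to $x\vee y$ in a compact part of the open cube. So $g(t)=f(y(t))$ is monotone and Lipschitz. We have
$$y(t+s)\le\varphi_sy(t)=y(t)+s\,w(y(t))+o(s).$$
Hence $g'\le w(g)$, that is $(\theta\circ g)'\le1$, almost everywhere on the interval where $0<g<1$. Integration gives $\theta(f(x))\le\theta(f(y))+d$.

For arbitrary $x,y$, truncate all coordinates to $[\eta,1-\eta]$. This does not increase $d(x,y)$, and we let $\eta$ tend to $0$.\cqfd

For differentiable $f$, the hypothesis reads $\sum_iw(x_i)\,\partial_if(x)\le w(f(x))$.

\section{Parameterized semantics for arbitrary defaults}

\subsection{The family of $\alpha$-founded models}

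In this subsection $F$ is any monotone operator on $[0,1]^n$, continuous or not, and $\alpha\in[0,1]$.

\begin{definition}[$\alpha$-founded models]
A model $u$ is $\alpha$-founded if
$$u=L(u\wedge\alpha)\quad\mbox{and}\quad u=G(u\vee\alpha).$$
\end{definition}

The first equation says that the rules restore $u$ after all values above the default have been cut down to it. Equivalently, no prefixpoint other than $u$ lies between $u\wedge\alpha$ and $u$. The second equation says the same of values below the default. The definition is a two-sided version of the absence of unfounded sets \cite{grs}. The only $0$-founded model is the least model, and the only $1$-founded model is the greatest.

\begin{proposition}\label{p:exist}
(1) There are a least and a greatest $\alpha$-founded model, and both are monotone in $F$ and in $\alpha$.\\
(2) If $n=1$, the only $\alpha$-founded model is the limit of the (possibly transfinite) iteration of $F$ from $\alpha$.
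\end{proposition}

\pf (1) Let $X$ be the set of postfixpoints $x$ with $x\le L(x\wedge\alpha)$. It contains $0$ and every $\alpha$-founded model, it is closed under joins, and it grows with $F$ and $\alpha$. It suffices to show that its greatest element $u$ is $\alpha$-founded.

Put $m=L(u\wedge\alpha)\ge u$. Since $F(m)\ge F(u)\ge u$, we have $m=F(m)\vee(u\wedge\alpha)=F(m)$. Also $L(m\wedge\alpha)\ge L(u\wedge\alpha)=m$. So $m\in X$, and $m=u$.

Now put $g=G(u\vee\alpha)$. From $u\le g\le u\vee\alpha$ we get $g=u\vee(g\wedge\alpha)\le L(g\wedge\alpha)$. So $g\in X$, and $g=u$. The least $\alpha$-founded model is obtained dually.

(2) By duality, assume $F(\alpha)\ge\alpha$. The iteration increases to the model $L(\alpha)$. If $u$ is $\alpha$-founded, then $u=G(u\vee\alpha)\ge\alpha$, because $\alpha$ is a postfixpoint. Thus $u=L(\alpha)$.\cqfd

\subsection{Computing founded models by elimination}

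Fix an order of the atoms. For each value of the other atoms, solve the rule of the first atom by iteration from $\alpha$. By Proposition~\ref{p:exist}, the solution is a monotone function of the other atoms. Substitute this function in the remaining rules, solve these recursively, and substitute back. We call this procedure {\em elimination}.

\begin{definition}
The default $\alpha$ is admissible for $\Omega$ if, for every program over $\Omega$, all orders of elimination give the same result.
\end{definition}

\begin{theorem}\label{t:elim}
Every order of elimination gives an $\alpha$-founded model. The default $\alpha$ is admissible for $\Omega$ if and only if every program over $\Omega$ has exactly one $\alpha$-founded model.
\end{theorem}

\pf We prove the first claim for all monotone operators, by induction on $n$. Write the system as $x=F_1(x,y)$, $y=F_2(x,y)$, where $x$ is the first atom. Let $h(y)$ be the solution of the first rule. By induction, the result is $u=(h(v),v)$, where $v$ is $\alpha$-founded for $y\mapsto F_2(h(y),y)$. This is a model.

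Let $(x,y)$ be a prefixpoint between $u\wedge\alpha$ and $u$. Then $x$ is a prefixpoint of $F_1(\cdot,y)$, and $x\ge h(v)\wedge\alpha\ge h(y)\wedge\alpha$. As $h(y)$ is $\alpha$-founded, $x\ge h(y)$. It follows that $F_2(h(y),y)\le y$, so $y=v$, and then $x=h(v)$. Thus $u=L(u\wedge\alpha)$, and the other equation is dual.

Uniqueness therefore implies admissibility. Conversely, let $\alpha$ be admissible. Let $e$ be the result of elimination for $F$, and let $u$ be any $\alpha$-founded model. Consider the program with $2n$ atoms
$$x\leftarrow F(x)\vee z,\qquad z\leftarrow F(x)\wedge\alpha .$$
Eliminating the atoms $z$ first leaves $x\leftarrow F(x)$, and gives $x=e$.

Eliminating the atoms $x$ first gives a monotone function $x=h(z)$. Here $h(z)\ge L(z)$, since $h(z)$ is a fixpoint of $F\vee z$. The remaining steps give an $\alpha$-founded model $z^*$ of $K(z)=F(h(z))\wedge\alpha$. As $z^*\le\alpha$, it is the greatest postfixpoint of $K$ below $\alpha$. Now $h(u\wedge\alpha)\ge u$, so $u\wedge\alpha$ is such a postfixpoint. Hence $e=h(z^*)\ge h(u\wedge\alpha)\ge u$. Dually $e\le u$.\cqfd

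In particular, $0$ and $1$ are always admissible. Being $\alpha$-founded is a first-order property. So if $\alpha$ is admissible and the program and $\alpha$ are semialgebraic over the rationals, the founded model can be computed exactly by real quantifier elimination.

\subsection{Programs with negation}

In view of Section 2.2, we call $\alpha=(\alpha_1,\alpha_2)\in\cal B$ admissible if $\alpha_1$ and $1-\alpha_2$ are admissible. We then define ${\Psi'}^\alpha_{\cal P}(v)$ by solving the program for beliefs with default $\alpha_1$, and the program for complements of doubts with default $1-\alpha_2$. At the four corners this is the operator of \cite{lss}. The structure found in \cite{fitting,lss} carries over.

\begin{theorem}\label{t:neg}
Let $\cal P$ be a bilattice program and let $\alpha\in\cal B$ be admissible. Then ${\Psi'}^\alpha_{\cal P}$ preserves $\le_k$ and reverses $\le_t$. Its $\le_k$-extreme fixpoints $\Fix^\alpha_{\cal U},\Fix^\alpha_{\cal I}$ and the $\le_t$-extreme fixpoints $\Fix^\alpha_{\cal F},\Fix^\alpha_{\cal T}$ of its square satisfy
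$$\begin{array}{ll}
\Fix^\alpha_{\cal U}=\Fix^\alpha_{\cal F}\otimes\Fix^\alpha_{\cal T},\quad&
\Fix^\alpha_{\cal I}=\Fix^\alpha_{\cal F}\oplus\Fix^\alpha_{\cal T},\\[2pt]
\Fix^\alpha_{\cal F}=\Fix^\alpha_{\cal U}\wedge\Fix^\alpha_{\cal I},&
\Fix^\alpha_{\cal T}=\Fix^\alpha_{\cal U}\vee\Fix^\alpha_{\cal I}.
\end{array}$$
If $\beta$ is admissible and $\alpha\le_k\beta$, then $\Fix^\alpha_{\cal U}\le_k\Fix^\beta_{\cal U}$.
\end{theorem}

\pf Let $x$ and $y$ be the beliefs and doubts of $v$. By Proposition~\ref{p:exist}, the operator has the form $(x,y)\mapsto(g(y),h(x))$, where $g$ and $h$ are monotone and increase with $\alpha_1$ and $\alpha_2$ respectively. This gives the first and last claims.

Let $a\le a'$ be the extreme fixpoints of $g\circ h$, and $b\le b'$ those of $h\circ g$. The maps $g$ and $h$ are inverse order isomorphisms between the two sets of fixpoints. So the valuations with subscripts $\cal U,I,F,T$ are $(a,b)$, $(a',b')$, $(a,b')$ and $(a',b)$, and the identities follow.\cqfd

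\section{Comparing logics by their admissible defaults}

\subsection{A necessary condition}

The definition of admissibility involves only the order of $[0,1]$. We show that in the presence of the mean it forces a metric. The construction is a nonlinear relative of the invariant norm of a bounded semigroup of matrices \cite{rs}.

\begin{theorem}\label{t:nec}
Let $\Omega$ contain the mean. If some $\alpha\in(0,1)$ is admissible, then $\Omega$ is nonexpansive for a concave weight.
\end{theorem}

\pf Put $a=\alpha/2$ and $b=(1+\alpha)/2$. Let $\lambda=2^{-k}$ be small enough that $a,b\in[\lambda,1-\lambda]$. Taking the mean with a constant $k$ times gives every map $x\mapsto\lambda x+c$ with $0\le c\le1-\lambda$. So an affine formula of slope $\lambda$ can send any given point to any given point of $[\lambda,1-\lambda]$.

We claim that every formula $f$ in one atom is $\lambda^{-2}$-Lipschitz on $[\lambda,1-\lambda]$. Suppose that $f(y)-f(x)>\lambda^{-2}(y-x)$ for some $x<y$ in this interval. By bisection, we can make $\ell=(y-x)/\lambda$ so small that $a+\ell<\alpha$ and $b+\ell<1$. Compose three maps: the affine formula sending $a$ to $x$, then $f$, then the affine formula sending $f(x)$ to $b$. Truncate the result to $[b,b+\ell]$. We obtain a formula $g$ with values in $[b,b+\ell]$ such that $g(a)=b$ and $g(a+\ell)=b+\ell$. In the same way we obtain $h$ with values in $[a,a+\ell]$ such that $h(b)=a$ and $h(b+\ell)=a+\ell$. By monotonicity, $g(\alpha)=b+\ell$ and $h(\alpha)=a$. In the program
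$$A\leftarrow g(B),\qquad B\leftarrow h(A),$$
eliminating $B$ first gives $A=b$, and eliminating $A$ first gives $A=b+\ell$. This contradiction proves the claim. Since $\lambda$ can be taken arbitrarily small, every connective is locally Lipschitz on the open cube.

For small $\varepsilon>0$, let $R_\varepsilon$ be the closure of the set of pairs $(f(\frac12),f(\frac12+\varepsilon))$, where $f$ ranges over the formulas in one atom. It contains the diagonal and is closed under the connectives. Being closed under the mean, it is convex. Hence
$$w_\varepsilon(x)=\varepsilon^{-1}\max\{y-x\mid(x,y)\in R_\varepsilon\}$$
is concave and nonnegative, and $w_\varepsilon(\frac12)\ge1$. By the claim, it is bounded uniformly in $\varepsilon$. Closure under a connective $f$ gives
\begin{equation}\label{e:step}
f(x+\varepsilon w_\varepsilon(x))\le f(x)+\varepsilon w_\varepsilon(f(x)).
\end{equation}

Uniformly bounded concave functions are locally equi-Lipschitz on $(0,1)$. So along some sequence $\varepsilon\to0$, the functions $w_\varepsilon$ converge there to a concave $w\ge0$ with $w(\frac12)\ge1$. Such a function is continuous and positive on $(0,1)$. If $x$ and $f(x)$ are interior, replacing $w_\varepsilon$ by $w$ changes each side of (\ref{e:step}) by $o(\varepsilon)$. Lemma~\ref{l:local} now applies.\cqfd

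The proof uses only programs with two rules, in which elimination is ordinary unfolding. So if $\Omega$ contains the mean and has no such weight, no semantics invariant under unfolding can agree with iteration from an intermediate default on single rules.

\subsection{A sufficient condition}

To compare two founded models, we move one along $\varphi_t$ until it touches the other. This technique is familiar from nonlinear Perron-Frobenius theory \cite{ln}.

\begin{lemma}\label{l:touch}
Let $F$ be nonexpansive, let $x$ be a postfixpoint and $y$ a prefixpoint, and suppose that $d=d(x,y)$ is positive and finite. Let $J$ be the nonempty set of atoms $i$ with $y_i<x_i$ and $\theta(x_i)-\theta(y_i)=d$. For $0\le t\le d$, put $p(t)=\varphi_{t-d}(x)$ and $q(t)=\varphi_t(y)$.
\begin{enumerate}
\item[(a)] We have $p(t)\le q(t)$. For $i\in J$, $p_i(t)=q_i(t)$, and $F_i$ takes this value on the whole box $[p(t),q(t)]$.
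\item[(b)] Let $k\notin J$. Then $p_k(t)\le y_k$ for $t$ near $0$, and $q_k(t)\ge x_k$ for $t$ near $d$. If $\theta(x_k)$ and $\theta(y_k)$ are finite, then $p_k(t)<q_k(t)$ for $0<t<d$.
\item[(c)] If $y$ is $\alpha$-founded, then $y_i\ge\alpha$ for some $i\in J$. If $x$ is $\alpha$-founded, then $x_i\le\alpha$ for some $i\in J$.
\end{enumerate}
\end{lemma}

\pf The comparisons between $p$, $q$, $x$ and $y$ follow from the definitions, since for $k\notin J$ either $x_k\le y_k$ or $\theta(x_k)-\theta(y_k)<d$. By (\ref{e:flow}),
$$p(t)\le F(p(t))\le F(q(t))\le q(t),$$
which completes (a).

For (c), let $y$ be $\alpha$-founded. For small $t>0$, the postfixpoint $y\vee p(t)$ differs from $y$ exactly on $J$. If $y_i<\alpha$ throughout $J$, it lies below $y\vee\alpha$ for small $t$, contrary to $y=G(y\vee\alpha)$. The other claim is dual.\cqfd

The distance between two founded models may be infinite. The next definition describes how this can happen.

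\begin{definition}
A logic saturates upwards if it has a program, with a variable constant $s$, whose least model $\ell(s)$ has the following properties: $\ell(0)$ is positive at every atom, and for some atom $A$, $\ell_A(0)<1$ while $\ell_A(s)=1$ for all $s>0$. It saturates downwards if its dual saturates upwards.
\end{definition}

Upward saturation means that arbitrarily weak evidence accumulates to certainty, as in $A\leftarrow(A+s-As)\vee\frac12$. In a nonexpansive logic it requires $\theta(0)=-\infty$. Indeed, if $\theta(0)$ is finite, (\ref{e:flow}) gives $\ell(s)\le\varphi_t\ell(0)$ with $t=\theta(s)-\theta(0)$, which tends to $0$ with $s$. Dually, downward saturation requires $\theta(1)=\infty$.

\begin{lemma}\label{l:finite}
Let $\Omega$ be nonexpansive for $w$, and suppose that it does not saturate in both directions. If $0<\alpha<1$ and $u\le u'$ are $\alpha$-founded models of a program, then $d(u',u)<\infty$.
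\end{lemma}

\pf Since $\varphi_{-t}$ preserves postfixpoints, $d(G(z'),G(z))\le d(z',z)$. So
$$d(u',u)\le d(u'\vee\alpha,u\vee\alpha).$$
The right side is finite if $\theta(1)<\infty$. The case $\theta(0)>-\infty$ is dual. Assume then that both are infinite and, by duality, that $\Omega$ does not saturate upwards. Call a vector $x$ {\em bounded} if $x_i<1$ whenever $u_i<1$. By the inequality above, it suffices to show that $u'$ is bounded.

First, $F$ preserves bounded vectors. If $x$ is bounded, then $u\vee\varphi_{-t}x$ tends to $u$ as $t\to\infty$. So when $u_i<1$, continuity gives $\varphi_{-t}F_i(x)\le F_i(u\vee\varphi_{-t}x)<1$ for large $t$, and hence $F_i(x)<1$.

Let $Z=\{i\mid u_i=0\}$. Take the rules $A_i\leftarrow F_i\vee u_i$ for $i\notin Z$, and replace the atoms of $Z$ by $s$. For $s=0$ the least model is the restriction of $u$, which is positive. As there is no upward saturation, the least model is still bounded for some $s\in(0,1)$. Extend it by the value $s$ on $Z$. We obtain a bounded vector $c\ge u$, positive everywhere, with $F_i(c)\le c_i$ for $i\notin Z$.

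Put $x^0=c$ and $x^{m+1}=F(x^m)\vee c$. These vectors are bounded and increasing, so the numbers $d_m=d(x^m,c)$ are finite and nondecreasing. If $\sup_md_m<\infty$, then $x^\infty=\lim x^m$ is a bounded positive prefixpoint. For large $t$, the prefixpoint $\varphi_tx^\infty$ is above $\alpha$, hence above $L(u'\wedge\alpha)=u'$. So $u'$ is bounded.

It remains to exclude $d_m\to\infty$. For $i\notin Z$, (\ref{e:flow}) gives $x^m_i\le\varphi_{d_{m-1}}c_i$. So whenever $d_m>d_{m-1}$, the distance $d_m$ is attained on $Z$. Along these $m$, let $x$ be a limit point of $\varphi_{-d_m}x^m$. Then $x\le c$, and $x_i=c_i>0$ for some $i\in Z$. From $x^m\le F(x^m)\vee c$ we get
$$\varphi_{-d_m}x^m\le F(\varphi_{-d_m}x^m)\vee\varphi_{-d_m}c,$$
and in the limit $x\le F(x)\vee u$. Thus $x\vee u$ is a bounded postfixpoint. For large $t$, the postfixpoint $\varphi_{-t}(x\vee u)$ is below $u\vee\alpha$, hence below $u$. But it is positive at an atom of $Z$, a contradiction.\cqfd

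\begin{theorem}\label{t:suf}
Let $0<\alpha<1$. Suppose that $\Omega$ is nonexpansive for two weights whose ratio is monotone and is not constant on any neighbourhood of $\alpha$. If $\Omega$ does not saturate in both directions, then $\alpha$ is admissible.
\end{theorem}

\pf Name the weights so that $\rho=w/\tilde w$ is nondecreasing. Suppose that the least and greatest $\alpha$-founded models $u,u'$ of some program differ. Their distance is finite for both weights, by Lemma~\ref{l:finite}.

Apply Lemma~\ref{l:touch} to $u'$ and $u$ with the weight $w$. Choose $j\in J$ with $u_j$ largest. By (c), $u_j\ge\alpha$. By (b), we can fix $t<d$ such that the prefixpoint $y=u'\wedge q(t)\ge u$ differs from $u'$ exactly on $J$. For $i\in J$,
$$\tilde\theta(u'_i)-\tilde\theta(y_i)=\int_t^d\rho(\varphi_su_i)\,ds .$$
Since $\rho$ is nondecreasing, this quantity is largest for $i=j$.

Now apply Lemma~\ref{l:touch} to $u'$ and $y$ with the weight $\tilde w$. By (c), the largest value is also attained at some $i$ with $u'_i\le\alpha$. Then $u_i<u_j$, and equality of the two integrals gives $\rho(\varphi_su_i)=\rho(\varphi_su_j)$ for $t<s<d$. But $\varphi_su_i<\alpha<\varphi_su_j$, so $\rho$ is constant near $\alpha$, a contradiction. Theorem~\ref{t:elim} completes the proof.\cqfd

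\subsection{The dichotomy}

\begin{definition}\label{d:reg}
A connective is regular if, on each open face of the cube, it is real-analytic and each of its partial derivatives is either everywhere positive or identically zero. An open face is obtained by fixing some arguments (possibly none) at $0$ or $1$ and letting the others range over $(0,1)$.
\end{definition}

Weighted means, the product and the probabilistic sum are regular. The operations $\wedge$ and $\vee$ are not regular, but they remain available in programs.

Call a body {\em simple} if it is an atom, or a connective of $\Omega$ applied to atoms and constants. If $\Omega$ is regular, a program with simple bodies has a dependency graph, with an edge $i\to j$ when $\partial_jF_i>0$ on the open cube.

\begin{definition}
A slide is a program with simple bodies and a strongly connected graph that has two distinct interior models, at least one of which is not a constant vector.
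\end{definition}

The program $A\leftarrow\sqrt B$, $B\leftarrow A\cdot A$ is a slide. The program $A\leftarrow B$, $B\leftarrow A$ is not.

\begin{theorem}\label{t:main}
Let $\Omega$ be a set of regular connectives that contains the mean. The following are equivalent:
\begin{enumerate}
\item[(1)] some $\alpha\in(0,1)$ is admissible;
\item[(2)] every $\alpha\in[0,1]$ is admissible;
\item[(3)] $\Omega$ is nonexpansive for some weight, has no slide, and does not saturate in both directions.
\end{enumerate}
\end{theorem}

\pf See the Appendix.\cqfd

\begin{corollary}
For a set of regular connectives that contains the mean, the set of admissible defaults in $\cal B$ is either $\{{\cal F},{\cal T},{\cal U},{\cal I}\}$ or the whole of $\cal B$.
\end{corollary}

\subsection{The usual connectives}

A monotone Boolean function defines a {\em probabilistic connective}: the probability that the function is true when its arguments are independent events of given probabilities.

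\begin{corollary}\label{c:usual}
(1) Every default is admissible for the logic consisting of the weighted arithmetic means, the values of matrix games and the product.\\
(2) Every default is admissible for the logic of all weighted power means, including the geometric and harmonic means.\\
(3) Let $\Omega$ consist of the mean and a set of nonconstant probabilistic connectives. If these are all conjunctions or all disjunctions of variables, every default is admissible. Otherwise only $0$ and $1$ are admissible.
\end{corollary}

\pf (1) We use the concave weights $1-x$ and $-x\log x$. The ratio of the second to the first is strictly increasing, since its derivative has the sign of $x-1-\log x$. For the product, the inequality of Lemma~\ref{l:local} reduces to $(1-x)(1-y)\ge0$ for the first weight, and is an equality for the second.

For weighted means the inequality follows from concavity. The same is true of the value of a matrix $x$ with interior entries. Indeed, for small $t$ the map $h=\mathrm{id}+tw$ is concave and increasing on the range of the entries. Let the maximizer play optimally for $h(x)$ and the minimizer optimally for $x$. Taking expectations under this pair of strategies,
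$$\val h(x)\le\mathbb E\,h(x_{ij})\le h(\mathbb E\,x_{ij})\le h(\val x).$$
The first weight has $\theta(0)$ finite, so there is no upward saturation. Theorem~\ref{t:suf} applies.

(2) Power means are regular and homogeneous, hence nonexpansive for $w(x)=x$. Here $\theta(1)$ is finite, so there is no downward saturation. By Lemma~\ref{l:line} of the Appendix, two interior models of a slide are proportional. So no body of a slide has a positive constant among its essential arguments. An atom of largest value is then a mean of atoms and zeros, so all its successors have that same value. By strong connectivity the models are constant, and there is no slide. Theorem~\ref{t:main} applies.

(3) The first claim follows from (1) and its dual. A nonconstant monotone Boolean function that is not a conjunction has a maximal false assignment with at least two zeros. Fixing the other arguments as in this assignment leaves a binary disjunction. Dually, a function that is not a disjunction yields a binary conjunction. So in the remaining case both the product and the probabilistic sum are definable, and with them the amplifier $g(x)=1-(1-x^2)^2$ of Moore and Shannon \cite{ms}. At $x=(\sqrt5-1)/2$ we have $g(x)=x$ and $g'(x)=4x^2>1$. Thus $g$ is nonexpansive for no weight, and Theorem~\ref{t:nec} applies.\cqfd

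Suppose that each body is the value of a matrix of weighted means of atoms and constants. The program is then a recursive game, in which we let infinite play pay $\alpha$. Everett \cite{everett} showed that its value is a limit of postfixpoints $x$ with $x_i<F_i(x)$ whenever $x_i>\alpha$, and also a limit of prefixpoints with the dual property. Each such $x$ is below the $\alpha$-founded model $u$. Otherwise Lemma~\ref{l:touch}(a), with $w=1$, gives $F_i(x)=x_i$ on $J$, so that $u_i<x_i\le\alpha$ on $J$, contrary to (c). By duality, $u$ is Everett's value.

We end with three examples that delimit the results.

\medskip\noindent{\bf Example 1.} For the mean and the {\L}ukasiewicz conjunction $\max(0,x+y-1)$, only $0$ and $1$ are admissible. Indeed, the two orders of elimination for $A\leftarrow\av(B,1)$, $B\leftarrow\max(0,2A-1)$ give $B=\alpha$ and $B=\max(0,2\alpha-1)$. This logic is nonexpansive for $1-x$, so the converse of Theorem~\ref{t:nec} fails.

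\medskip\noindent{\bf Example 2.} The condition on saturation cannot be omitted from Theorem~\ref{t:main}. The regular connective
$$f(x,y)=1-\frac{1-x}{1+(1-x)y}$$
adds $y$ to the odds $x/(1-x)$. The logic $\{\av,f,f^*\}$ is nonexpansive for $w(x)=x(1-x)$, for which $\varphi_t$ multiplies odds by $e^t$. By Lemma~\ref{l:line}, every body of a slide would satisfy the inequality of Lemma~\ref{l:local} with equality. This happens only for an atom, for $f(A,0)=f^*(A,1)=A$, and for the mean of two atoms of equal value. So there is no slide. Yet $A\leftarrow f(A,B)$, $B\leftarrow f^*(B,A)$ has the two $\alpha$-founded models $(1,\alpha)$ and $(\alpha,0)$ for every $\alpha\in(0,1)$.

\medskip\noindent{\bf Example 3.} The dichotomy fails without regularity. Take the mean,
$$g(x)=\min(1,\max(\tfrac34,x+\tfrac14))\quad\mbox{and}\quad h(x)=\max(\tfrac12,x-\tfrac14).$$
Theorem~\ref{t:suf}, with the weights $1$ and $\min(x,\frac12)$, shows that every $\alpha\le\frac12$ is admissible. For $\frac12<\alpha<1$, the program $A\leftarrow g(B)$, $B\leftarrow h(A)$ gives $B=\max(\frac12,\alpha-\frac14)$ in one order and $B=\min(\alpha,\frac34)$ in the other. The admissible defaults therefore form the set $[0,\frac12]\cup\{1\}$.

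\section{Conclusion}

Whether a prior degree of truth can serve as a default depends on the connectives. For finite ground programs over regular connectives that include the mean, we have given an exact criterion. When it holds, every default selects a unique founded model and yields a parameterized semantics for programs with negation. When it fails, the four defaults of \cite{lss} are the only admissible ones.

We do not know whether the criterion is decidable for a finite set of polynomial connectives. We also leave open an exact criterion for connectives that are not regular, and the case of infinite ground programs.

\appendix
\section*{Appendix - Proof of Theorem \ref{t:main}}

Throughout, $\Omega$ is regular and nonexpansive for a weight $w$. This is part of (3), and it follows from (1) by Theorem~\ref{t:nec}.

\begin{lemma}\label{l:closed}
In the situation of Lemma~\ref{l:touch}, suppose that all $\theta(x_k)$ and $\theta(y_k)$ are finite. If $i\in J$ has a simple body, then $F_i$ depends only on atoms of $J$.
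\end{lemma}

\pf Fix $0<t<d$. The box $[p(t),q(t)]$ has interior values on $J$ and has positive width in each direction $k\notin J$. As $F_i$ is constant on it, $\partial_kF_i$ vanishes at an interior point. By regularity it vanishes on the open cube. By continuity, $F_i$ is independent of $x_k$ on the closed cube.\cqfd

\begin{lemma}\label{l:line}
Consider a program with simple bodies and a strongly connected graph. Let $x$ be an interior postfixpoint and $y$ an interior prefixpoint, with $x\not\le y$. Then $\theta(x)=\theta(y)+d$ for some $d>0$, and $\varphi_ty$ is a model for $0\le t\le d$.
\end{lemma}

\pf By Lemma~\ref{l:closed}, no edge leaves $J$. So $J$ contains every atom, and Lemma~\ref{l:touch}(a) gives the result.\cqfd

Clearly (2) implies (1). Parts 1 and 2 below show that (1) implies (3), and Part 3 shows that (3) implies (2). Fix $\alpha\in(0,1)$.

\medskip\noindent{\it Part 1. A slide has more than one $\alpha$-founded model.}

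Let $u$ be a nonconstant interior model of a slide. Let $I$ be the open interval of those $t$ for which $\varphi_tu$ is interior. By Lemma~\ref{l:line}, the interior models are the vectors $\varphi_tu$ with $t$ in a nondegenerate interval $T\subseteq I$. By continuity, $T$ is closed in $I$.

We show that $T$ is open. Let $t\in T$ and $x=\varphi_tu$. Differentiating along $T$, from one side if necessary, gives $F'(x)w(x)=w(x)$. The matrix $F'(x)$ is nonnegative and irreducible, and $w(x)$ is positive. By the Perron-Frobenius theorem, $F'(x)$ has spectral radius $1$, and its proper principal submatrices have spectral radius less than $1$.

By the analytic implicit function theorem, the solutions near $x$ of all equations except the first form an analytic curve, parameterized by the first coordinate. Along this curve, the difference of the two sides of the first equation is analytic. It vanishes on an interval on at least one side of $x_1$, so it vanishes on both sides. There are thus interior models on both sides of $x$, and $t$ is interior to $T$. Hence $T=I$.

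Let $u_i<u_j$ be the smallest and largest coordinates of $u$. The inequalities
$$\theta(0)<\theta(u_i)+t<\theta(\alpha)<\theta(u_j)+t<\theta(1)$$
define a nonempty open interval, because each of the two lower bounds on $t$ is less than each of the two upper bounds. For $t$ in this interval, $v=\varphi_tu$ is a model with $v_i<\alpha<v_j$.

The vector $y=L(v\wedge\alpha)\le v$ is an interior prefixpoint with $y_i=v_i$. By Lemma~\ref{l:line}, $y=v$. Dually, $G(v\vee\alpha)=v$. So all these models are $\alpha$-founded, and $\alpha$ is not admissible.

\medskip\noindent{\it Part 2. If $\Omega$ saturates in both directions, $\alpha$ is not admissible.}

In this case $\theta(0)=-\infty$ and $\theta(1)=\infty$. Take a program that witnesses upward saturation, and replace each body $F_i$ by $F_i\vee\alpha$. Let $\ell'(s)$ be the least model of the new program. Then $\ell'(s)\ge\ell(s)$. Also $\ell'(0)\le\varphi_t\ell(0)$ as soon as $\varphi_t\ell(0)\ge\alpha$. So we still have $\ell'_A(0)<1$ and $\ell'_A(s)=1$ for $s>0$.

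Dually, there is a program with a variable constant $r$ and bodies at most $\alpha$, whose greatest model $g(r)$ satisfies $g_B(1)>0$ and $g_B(r)=0$ for $r<1$. Join the two programs on disjoint atoms, replacing $s$ by $B$ and $r$ by $A$. The union has the two distinct models
$$\bigl(\ell'(0),\;g(\ell'_A(0))\bigr)\qquad\mbox{and}\qquad\bigl(\ell'(g_B(1)),\;g(1)\bigr).$$

Let $u$ be either of them. A prefixpoint between $u\wedge\alpha$ and $u$ agrees with $u$ on the second program, whose values are at most $\alpha$. It then agrees with $u$ on the first, where $u$ is the least model for the given value of $B$. The dual argument applies to postfixpoints. So both models are $\alpha$-founded.

\medskip\noindent{\it Part 3. Under (3), $\alpha$ is admissible.}

Suppose that a program has distinct $\alpha$-founded models $u\le u'$. We make two reductions.

First, introduce an atom for each proper compound subformula, so that each body is simple, or is the maximum or minimum of two atoms or constants. Extend $u$ and $u'$ by the values of the subformulas. They remain $\alpha$-founded. Indeed, in a prefixpoint of the new program each new atom is at least the value of its subformula, so the old atoms form a prefixpoint of the old program. The same holds dually.

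Second, replace each atom with $u_k=u'_k$ by this constant, and delete its rule. The models remain $\alpha$-founded, because a prefixpoint below one of them, or a postfixpoint above it, extends by these constants to one of the previous program.

Now $u_k<u'_k$ for all $k$. By Lemma~\ref{l:finite}, $d=d(u',u)$ is finite, and so all $\theta(u_k)$ and $\theta(u'_k)$ are finite. Apply Lemma~\ref{l:touch} to $u'$ and $u$, and put $z_i(t)=\varphi_tu_i$ for $i\in J$. We define the {\em successors} of an atom $i\in J$.
\begin{itemize}
\item If the body is simple, they are the atoms on which it depends. They lie in $J$ by Lemma~\ref{l:closed}. There is at least one, since $z_i$ is not constant.
\item If the body is a minimum or a maximum, they are its arguments $j\in J$ with $u_j=u_i$. For these, $z_j=z_i$.
\end{itemize}
Let the body of $i$ be a minimum. Each argument is at least $u'_i$ under $u'$. So an argument that equals $u_i$ under $u$ is an atom whose scale rises by at least $d$, and is therefore a successor. Hence $i$ has a successor, and all its other arguments exceed $u_i$ under $u$. The dual statement holds for a maximum.

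Let $J^-=\{i\in J\mid u_i<\alpha\}$. We claim that every nonempty $H\subseteq J^-$ contains either a max-atom with no successor in $H$, or an atom of another kind with a successor outside $H$. Suppose not. For small $t>0$, let $x$ equal $z(t)$ on $H$ and $u$ elsewhere. We check that $x$ is a postfixpoint.
\begin{itemize}
\item Outside $H$, $F_k(x)\ge F_k(u)=x_k$.
\item A max-atom $i\in H$ has an argument equal to $z_i(t)$.
\item For a min-atom $i\in H$, the successors equal $z_i(t)$, and the other arguments are larger when $t$ is small.
\item A simple body $F_i$ with $i\in H$ depends only on $H$, so $F_i(x)=F_i(q(t))=z_i(t)$.
\end{itemize}
For small $t$ we also have $x\le u\vee\alpha$ and $x\not\le u$. This contradicts $u=G(u\vee\alpha)$ and proves the claim.

Use the claim to remove the atoms of $J^-$ one at a time. When a min-atom is removed, select for it a successor outside the current set. Dually, remove the atoms of $J^+=\{i\in J\mid u'_i>\alpha\}$ one at a time, selecting a successor for each max-atom of $J^+$. Select an arbitrary successor for every other min-atom or max-atom of $J$.

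Replace each minimum and maximum by its selected successor. All bodies on $J$ are now simple, and every $z(t)$ is still a model. Let $C$ be a strongly connected component of the resulting graph that no edge leaves. Restrict the program to $C$, putting $\frac12$ for any other atom that occurs vacuously. This program has the interior models $z(t)$ for $0<t<d$. It is not a slide, so these models are constant on $C$, and so are $u$ and $u'$. Since $u_i<u'_i$, it follows that $C\subseteq J^-$ or $C\subseteq J^+$.

If $C\subseteq J^-$, consider the first atom of $C$ to be removed from $J^-$. At that moment the current set contains $C$. By the claim and our selections, this atom has an edge leaving the current set, and hence leaving $C$. This is a contradiction, and the case $C\subseteq J^+$ is dual. So every program has a unique $\alpha$-founded model, and $\alpha$ is admissible by Theorem~\ref{t:elim}.\cqfd

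\end{document}
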